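# On the Self-Stabilization of Implicit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for truncated gradients of implicit models assume that the forward map stays contractive during training. Yet Geng et al. observed that their unrolled phantom gradient holds the Jacobian spectral radius near one with no constraint at all. *What problem does this gradient actually solve?* We prove that, for smooth nonlinear models and under explicit conditions at the stability boundary, it performs projected gradient descent on the set of stable models. With an unrolling length drawn from $\{1,\dots,K\}$, SGD stays within $O(K^{-1/2})$ of the projected gradient flow. While the constraint is active, the spectral radius equals $1+O(1/K)$ on average. We derive the responsible regularizer in closed form, show that it arises from the error of the forward solver, and identify the largest force it can exert. The exact implicit gradient crosses the same boundary.

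## 1 Introduction

An implicit model defines its output by a fixed-point equation [2]. Geng et al. [1] showed that such a model can be trained by running the solver without gradients and then differentiating through a few further damped steps. They call the result the *unrolling-based phantom gradient* (UPG). Looped networks and language models are now trained in much the same way [8, 9, 10].

The same paper reports a phenomenon outside its theory. Under UPG, the spectral radius of the damped Jacobian stayed near one, even when that of the undamped Jacobian exceeded one. Under the Neumann-series version (NPG), the radius could grow without bound, although the two gradients coincide at an exact equilibrium. Geng et al. named the effect *implicit Jacobian regularization* and left its explanation open, together with the role of damping.

Existing analyses [1, 4, 5, 6, 7] assume or enforce a contraction, and conclude that the truncated gradient resembles the exact one. We work where the contraction is lost and the Neumann series diverges. There, UPG differs from the exact gradient by a term of order one, and this term is the constraint force that keeps the model stable.

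Our results show that:

1. near a supercritical loss of stability, UPG is the exact gradient plus the gradient of an explicit penalty on the spectral radius (Theorems 1 and 2);
2. SGD with UPG tracks the gradient flow projected onto the stable models, provided the Lagrange multipliers stay below an explicit threshold (Theorem 3);
3. for small loss gradients, this persists with any number of critical eigenvalues and without supercriticality (Theorem 4);
4. the threshold is sharp, and the exact gradient has no such restoring force (Proposition 1).

## 2 Method

### 2.1 Inspection of the Unrolled Gradient

Each of $N$ examples has a smooth equilibrium module $\mathcal F(h,\theta)$ and a smooth loss $\ell(h,\theta)$. We drop the example index $i$ when possible. Let $h^*(\theta)$ be a smooth branch of solutions of $h=\mathcal F(h,\theta)$ on an open parameter set. For a damping factor $\lambda\in(0,1]$, put

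$$\Phi=(1-\lambda)h+\lambda\mathcal F,\qquad B(\theta)=\partial_h\Phi(h^*,\theta),\qquad \mathcal L(\theta)=\ell(h^*,\theta).$$

Let $\rho$ be the spectral radius of $B$, let $\mu=\log\rho$, and let $\mathcal R=\frac1N\sum_i\mathcal L_i$.

Given a solver output $h_0$, set $h_{t+1}=\Phi(h_t,\theta)$. The UPG and its window average are

$$g_k=\nabla_\theta\,\ell(h_k,\theta)\quad(h_0\text{ held fixed}),\qquad G_K=\frac1K\sum_{k=1}^K g_k .$$

A training step draws an example uniformly, calls the solver, draws $k\in\{1,\dots,K\}$ uniformly and independently, and sets

$$\theta_{n+1}=\theta_n-\eta\, g_k. \tag{1}$$

This is the algorithm of [1] with a random window, a device also used in [9].

### 2.2 Motivation

The equilibrium loss $\mathcal L$ stays smooth when an eigenvalue of $B$ crosses the unit circle away from $1$. Its gradient therefore does not register the crossing.

The unrolled steps do register it. The solver error stops decaying and becomes an oscillation, which raises the loss. Its amplitude depends on $\rho$, so differentiating through it should produce a multiple of $\nabla\mu$. The difficulty is to control this derivative over windows long enough for the nonlinearity to matter. All proofs are in Appendix C.

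### 2.3 General Conditions at the Edge

Call $\theta_e$ an *edge point* of an example if $\rho(\theta_e)=1$. Its *modes* are the eigenvalues $\zeta_1,\dots,\zeta_J$ of $B(\theta_e)$ with modulus one and nonnegative imaginary part.

The point is *$q$-regular* if the modes are algebraically simple and $\prod_j\zeta_j^{n_j}\ne1$ for all integer vectors with $0<\sum_j|n_j|\le q$. For a mode equal to $-1$, we only test $n_j\in\{0,1\}$. Each mode then continues smoothly to $\zeta_j(\theta)$, and we write $\mu_j=\log|\zeta_j|$.

**Lemma 1.** *Near a $q$-regular edge point, $q\ge4$, there are $\theta$-dependent state coordinates $(z,y)$ of any prescribed finite smoothness, vanishing at $h^*(\theta)$. The coordinate $z_j$ is real for the mode $-1$ and complex otherwise. With $p_j=|z_j|^2$, and a prime denoting one step of $\Phi$,*

$$z_j'=\zeta_jz_j\big(1+P_j(p,\theta)\big)+O(|z|^q),\qquad y'=M(z,y,\theta)\,y,\qquad \sup\|M\|<1, \tag{2}$$

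$$\ell=\mathcal L(\theta)+H(p,\theta)+U(z',\theta)-U(z,\theta)+O(|z|^q)+m(z,y,\theta)\,y. \tag{3}$$

*Here $P_j,H,U$ are polynomials in their first argument with no constant term, and the linear part of $U$ is $O(\|\partial_h\ell(h^*,\theta)\|)$. The remainders depend only on $(z,\theta)$. Their $\theta$-derivatives are $O(|z|^q)$ and their $z$-derivatives are $O(|z|^{q-1})$.*

The number $H_j=\partial_{p_j}H(0,\theta)$ measures the loss caused by oscillation in mode $j$. At the edge, with $v_j$ a unit eigenvector,

$$H_j=\partial_h^2\ell[v_j,\bar v_j]+\partial_h\ell\,(I-B)^{-1}\partial_h^2\Phi[v_j,\bar v_j], \tag{4}$$

with an extra factor $\frac12$ for the mode $-1$. Thus $H_j>0$ when the loss is strictly convex along the mode and the example is fitted well enough.

An edge point is *soft* if it has one mode, is $7$-regular, and has $a:=-\operatorname{Re}\partial_pP_1(0,\theta)>0$. This is a supercritical flip ($\zeta=-1$) or Neimark–Sacker point. Its *capacity* is

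$$c=H_1/a .$$

At edge points, $a$ is the classical cubic normal-form coefficient [21], so $c$ does not depend on the coordinates.

### 2.4 The Implicit Regularizer

Near a soft edge point, let $z_0$ be the critical coordinate of the solver output, and define

$$E=2a|z_0|^2,\qquad S=\sum_{t=0}^{K-1}e^{2\mu t},\qquad \Pi_K=\frac{\log(1+ES)}{2K},\qquad \psi=\frac{\partial\Pi_K}{\partial\mu}\in[0,1].$$

**Theorem 1.** *Let $\theta_e$ be a soft edge point. There are a constant $C$ and a neighborhood of $(h^*(\theta_e),\theta_e)$ in which, for every $(h_0,\theta)$ and every $K$ with $\mu\le K^{-2/5}$,*

$$\big\|G_K-\nabla\mathcal L-c\,\psi\,\nabla\mu\big\|\le C\big(K^{-1/2}+\sqrt{\mu_+}+\Delta\big),\qquad \Delta=\frac1K\sqrt{\frac{S}{1+ES}}. \tag{5}$$

*For a flip, the restriction on $\mu$ is unnecessary.*

**Remark 1.** The implicit regularizer is $c\,\Pi_K$. When $ES\ll1$, it is approximately $H_1|z_0|^2K^{-1}\sum_t\rho^{2t}$, a penalty of the kind produced by noise injection [14]. For fixed $E>0$ and $K\to\infty$, it tends to

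$$c\,(\log\rho)_+ .$$

This is an exact penalty [19] for the constraint $\rho\le1$, and it no longer depends on the size of the solver error. For an exact solver, $E=0$ and the regularizer vanishes, while $\Delta$ grows exponentially in $K\mu$. That case is NPG.

The same force appears for a fixed window when the solver is a long run of the damped iteration.

**Theorem 2.** *In the same neighborhood, let $0<\mu\le k^{-2/5}$, and let $h_0$ have a $\Phi$-invariant law with no atom at $h^*$. For a constant $\gamma<1$,*

$$\mathbb E g_k=\nabla\mathcal L+c\,(1-\rho^{-2k})\,\nabla\mu+O\big(\|\partial_h\ell(h^*,\theta)\|+\sqrt\mu+\gamma^k\big).$$

### 2.5 Convergence Theory

Consider the constrained problem

$$\min_\theta\ \mathcal R(\theta)\quad\text{over}\quad\mathcal S=\{\theta:\rho_i(\theta)\le1\text{ for all }i\}. \tag{6}$$

A *projected gradient flow* is a Lipschitz curve $\bar\theta:[0,\tau_1]\to\mathcal S$ satisfying, almost everywhere,

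$$\bar\theta'=-\frac1N\sum_i\Big(\nabla\mathcal L_i+\sum_j\nu_{ij}\nabla\mu_{ij}\Big).$$

The multipliers $\nu_{ij}(\tau)\ge0$ are measurable. The index $j$ runs over the modes of example $i$ at $\bar\theta(\tau)$, so the inner sum is empty if $\rho_i<1$. Put $\nu_i=\sum_j\nu_{ij}$, and call a point of the curve with some $\rho_i=1$ a *contact point*.

Start (1) at $\theta_0=\bar\theta(0)$ and run it for an integer number $\tau_1/\eta$ of steps. We say that it *tracks* the flow if

$$\max_n\|\theta_n-\bar\theta(n\eta)\|\le \frac C{\sqrt K},\qquad \int_0^{\tau_1}\sum_i\Big[(\rho_i-1)_++\nu_i(\tau)|\rho_i-1|\Big]d\tau\le\frac CK . \tag{7}$$

Here $\rho_i$ is evaluated at $\theta_{\lfloor\tau/\eta\rfloor}$, and $C$ is independent of $K$ and $\eta$. Assumptions on the solver are conditional on the past and on the sampled example.

**Theorem 3.** *Suppose that, whenever $\rho_i(\bar\theta(\tau))=1$, the point is soft for example $i$ and $\nu_i(\tau)\le c_i-\delta$, for a fixed $\delta>0$. Let the solver return $h_0=\Phi^T(h^*+\xi)$, where $T\ge0$ is arbitrary and $\xi$ has a uniformly bounded density on a sufficiently small fixed ball.*

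*Then, for all large $K$, training tracks the flow with probability at least $1-C_K\eta$.*

The case $T=0$ models a root finder with a fixed tolerance, and large $T$ models fixed-point iteration.

Large models may have many modes at the edge, and the sign of $a$ may be unknown. The next theorem covers both situations.

**Theorem 4.** *Suppose that all edge points along the flow are $4$-regular with every $H_j>0$. Suppose also that, at each contact point, no nontrivial nonnegative combination of the normals $\nabla\mu_{ij}$ vanishes. For every $\kappa>0$ there is $\varepsilon_0>0$ with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$, let $\|\nabla\mathcal R\|\le\varepsilon^2$ at the contact points, and let the solver error $e=h_0-h^*$ satisfy*

$$\|e\|^2\le\varepsilon^2/K,\qquad \mathbb E\,ee^\top\succeq(\kappa\varepsilon^2/K)\,I .$$

*Then, for all large $K$, with probability at least $1-CK^3\eta$, training tracks the flow and $\rho_i(\theta_n)\le1+C/K$ for all $i$ and $n$.*

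**Remark 2.** The number $\varepsilon_0$ does not shrink with $\|\nabla\mathcal R\|$. It depends only on $\kappa$, $N$, the state dimension, and bounds at the contact points on:

- the $H_j$, from above and below;
- the cubic coefficients $\partial_{p_l}P_j(0)$ and the spectral projections of the modes;
- the normals and the distance of their convex hull from zero.

If $\mathcal F$ is affine in $h$ near the equilibria, as a ReLU module is away from its kinks, then every $\varepsilon$ is allowed.

**Remark 3.** Almost everywhere on the set where $\mu_{ij}=0$, its time derivative vanishes. Hence $d\mathcal R/d\tau=-\|\bar\theta'\|^2$. Some iterate is therefore within $C/\sqrt K$ of a feasible point whose squared KKT residual for (6) is at most $(\mathcal R(\theta_0)-\inf\mathcal R)/\tau_1$.

**Remark 4.** The objective in (6) does not depend on $\lambda$. *Damping selects the feasible set.* The eigenvalues of $\partial_h\mathcal F$ are confined to the disc with center $1-1/\lambda$ and radius $1/\lambda$. This is how $\rho(\partial_h\mathcal F)>1$ can coexist with $\rho(B)\approx1$, as reported in [1].

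The threshold in Theorem 3 cannot be raised, and the exact gradient does not have the tracking property.

**Proposition 1.** *Let $\theta_e$ be soft for one example, with $c>0$ and $\nabla\mu\neq0$, and let $\rho_i(\theta_e)<1$ for the others. Put $\nu_e=-N\langle\nabla\mathcal R,\nabla\mu\rangle/\|\nabla\mu\|^2$. Start at $\theta_e$ with the solver of Theorem 3. Suppose that either*

1. *training uses (1) with $K$ large, the mode is a flip, and $\nu_e>c$; or*
2. *training uses the implicit-differentiation formula evaluated at $h_0$, and $\nu_e>0$.*

*Then there is $\mu_0>0$, independent of $K$, such that training reaches $\mu\ge\mu_0$ with probability tending to one as $\eta\to0$.*

## 3 A Solvable Example

We check the hypotheses by hand for one neuron. Let

$$\mathcal F(h,w)=w\tanh h+x,\qquad x>0,\qquad \ell=h^2/2,$$

and start from $w=0$. For $w\le0$ the equilibrium is unique and positive, and $\mathcal L'(w)>0$. As $w$ decreases, $B$ decreases monotonically to $-\infty$. It reaches $-1$ at a point $w_e$ where $\partial_h\mathcal F=1-2/\lambda$.

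**Does UPG hold the edge?** At $w_e$, write $t=\tanh h^*$ and $\beta=2-\lambda$. Then $\partial_h^2\Phi=2\beta t$ and $\partial_h^3\Phi=\beta(2-6t^2)$. The flip coefficient is

$$a=\tfrac14(\partial_h^2\Phi)^2+\tfrac16\partial_h^3\Phi=\beta\big(\tfrac13+(1-\lambda)t^2\big)>0 .$$

Also $\mathcal L'=\lambda th^*/2$ and $\mu'=-\lambda(1+(1-\lambda)t^2)$. By (4),

$$\nu=\frac{th^*}{2\big(1+(1-\lambda)t^2\big)}<\frac{1+\beta th^*}{2\beta\big(\frac13+(1-\lambda)t^2\big)}=c .$$

So Theorem 3 applies for every $x>0$ and every $\lambda$. The projected flow stops at $w_e$, and UPG follows it. For $\lambda=\frac12$, the limiting Jacobians are $\partial_h\mathcal F=-3$ and $B=-1$.

**Do the other gradients?** At any solver output $h_0$, put $b=\partial_h\Phi(h_0,w)<1$. The implicit gradient and NPG are, respectively,

$$\lambda h_0\tanh h_0\cdot\frac1{1-b},\qquad \lambda h_0\tanh h_0\cdot\frac{1-b^k}{1-b}.$$

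The first is nonnegative. So is the second for odd $k$, and so is its average over $k\le K$ for odd $K$. These gradients never push back, whatever the solver error. At exact equilibria they are positive, and they drive $w\to-\infty$ and $\rho\to\infty$.

## 4 Related Work

**Truncated Differentiation.** Error and descent bounds for truncated gradients rely on contraction [1, 4, 5, 6]. Pethick [7] secures it through the architecture and weight constraints. Huang et al. [8] find experimentally that truncated unrolling promotes fixed points, while endpoint gradients applied from initialization destabilize training. Our theorems cover trajectories with no contraction margin.

**Jacobian Regularization.** Explicit stability penalties appear in [3, 11]. Taylor expansions link noise injection and short rollouts to Jacobian terms [14, 15]; the small-$ES$ limit of Theorem 1 is of this type. Fein-Ashley and Rashidinejad [12] argue that the inverse in the implicit gradient discourages instability. That inverse is singular only at the eigenvalue $1$, and Proposition 1 shows that it gives no barrier at a soft edge.

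**Learning near Bifurcations.** The closest conceptual precedent is Damian, Nichani and Lee [13], who showed that oscillations of gradient descent implement a projection onto a sharpness constraint. We borrow that viewpoint. Their oscillation is in parameter space and comes from a large step size. Ours is in the hidden state and survives as $\eta\to0$.

Bifurcations in recurrent training are studied in [16], and through center manifolds in [17]. Moreau and Sontag [18] design feedback laws that tune a system to a bifurcation. The reductions behind Lemma 1 are classical [20, 21]. To our knowledge, the regularizer $\Pi_K$ and the projected-flow theorems are new.

## 5 Limitation and Future Work

The tracking theorems concern a finite training horizon, a long random window, a small step size, and a solver that lands near the chosen branch. Their constants depend on the model, so they do not certify a particular setting such as $k=5$. For a fixed window we prove the restoring force, but not tracking. We ran no experiments.

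The hypotheses exclude low-order resonances, repeated critical eigenvalues, and the eigenvalue $1$, where the equilibrium may disappear. Repeated eigenvalues are a natural next case, since the spectral radius can fail to be Lipschitz there.

## 6 Conclusion

Inside the stable region, the unrolled phantom gradient approximates the exact gradient. At the boundary, under the conditions above, it converts solver error into a Lagrange multiplier. Training then minimizes the equilibrium loss subject to stability of the damped iteration, without computing an eigenvalue.

## A Table of Notations

| Symbol | Description |
|---|---|
| $t,\ n,\ \tau$ | Unrolling step, training step, training time |
| $\dot X$ | Derivative of $X$ along a unit parameter direction, with $h_0$ fixed |
| $X_+,\ X_-$ | $\max(X,0)$ and $\max(-X,0)$ |
| $\lesssim,\ \asymp,\ O(\cdot)$ | Bounds with constants independent of $K,\eta,\theta,h_0$ |

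## B Algorithm

```python
def loss(x, K, lam):
    with torch.no_grad():
        h = solver(func, x)            # inexact equilibrium
    for _ in range(random.randint(1, K)):
        h = (1 - lam) * h + lam * func(h, x)
    return ell(h)                      # no penalty, no projection
```

## C Proof of Theorems

### C.1 Proof of Lemma 1

**Center manifold.** Translate $h^*(\theta)$ to zero and append the equation $\theta'=\theta$. We use the center manifold theorem for maps [20, Section 2]. Suppose a smooth map has a fixed point whose linearization has spectral radius one. Then, for each finite $l$, it has a locally invariant $C^l$ manifold tangent to the center space, which attracts every orbit that stays nearby.

In particular, this manifold contains the equilibrium branch. Flattening it gives, with $x=(z,\theta-\theta_e)$, the map

$$\Psi:\qquad x'=f(x)+Q(x,y)y,\qquad y'=M(x,y)y,\qquad Q(0,0)=0 .$$

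Choose norms in which $Df(0)$ is an isometry and $\|M(0,0)\|<\gamma_0<1$. Cut off the nonlinear terms outside a small ball. Then $f$ is a global diffeomorphism, $\|M\|\le\gamma_0$, and the higher derivatives are bounded. Moreover $\|D\Psi\|$ and $\|D(f^{-1})\|$ are at most a number $\beta>1$, which can be taken as close to one as we wish.

**Decoupling.** Write $(x_t,y_t)=\Psi^t(x,y)$ and $\pi_t=f^{-t}(x_t)$. By the chain rule and induction, the derivatives of $\Psi^t$ and $f^{-t}$ up to any fixed order are $O(\beta^{Ct})$, where $C$ depends only on that order.

The vector $y_t$ is a product of $t$ matrices of norm at most $\gamma_0$, applied to $y$. By Leibniz's rule, its local $C^l$ norm is $O(t^l\gamma_0^t\beta^{Ct})$. A bound of the same form holds for

$$\pi_{t+1}-\pi_t=\Big(\int_0^1Df^{-t-1}\big(f(x_t)+sQy_t\big)\,ds\Big)Qy_t .$$

For $\beta$ close to one, $\pi_t$ therefore converges in $C^l$. The limit $\pi$ preserves $\theta$ and satisfies $\pi\circ\Psi=f\circ\pi$, $\pi(x,0)=x$ and $\partial_y\pi(0,0)=0$. In the coordinates $(\pi,y)$, the equation for $z$ does not involve $y$.

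**Normal form.** Diagonalize the linear part smoothly in $\theta$. Proceeding by degree, a polynomial substitution removes each monomial in the $j$-th equation whose multiplier differs from $\zeta_j$. By $q$-regularity, the only remaining monomials of degree below $q$ are $z_j$ times monomials in $p$. This proves (2).

**Loss.** Write $\ell=\ell|_{y=0}+my$. A monomial $\omega$ in $(z,\bar z)$ with multiplier $\chi\ne1$ satisfies

$$\omega(z)=\frac{\omega(z')-\omega(z)}{\chi-1}+\text{terms of higher degree}.$$

Induction on the degree leaves only monomials in $p$. This proves (3) and the claim about the linear part of $U$. The remainders are Taylor remainders, so they can be differentiated as stated. ∎

To obtain (4), let $h_{jj}$ be the coefficient of $p_j$ in the parametrization of the center manifold. At the edge, invariance gives $(I-B)h_{jj}=\partial_h^2\Phi[v_j,\bar v_j]$, halved for a real mode. Now expand $\ell$ to second order.

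**Two estimates.** In a small neighborhood, $|y_t|\lesssim\gamma_0^t$ and $|\dot z_t|\lesssim\beta^t$, with $\beta\gamma_0<1$. Also

$$|\dot y_{t+1}|\le(\gamma_0+C|y_t|)|\dot y_t|+C|y_t|(1+|\dot z_t|).$$

Hence, along orbits that stay in the neighborhood, there is $\gamma<1$ with

$$\big\|\nabla_\theta\,[m(z_t,y_t,\theta)y_t]\big\|\lesssim\gamma^t. \tag{8}$$

On a compact parameter set with $\rho<1$, the map $\Phi$ is a local contraction in locally chosen norms. For $h_0$ near $h^*$ we have $\dot h_{t+1}-\dot h^*=\partial_h\Phi(h_t)(\dot h_t-\dot h^*)+O(|h_t-h^*|)$. Both errors decay geometrically, so

$$G_K=\nabla\mathcal L+O(1/K). \tag{9}$$

### C.2 Proof of Theorem 1

By continuity we may assume $z_0\ne0$. Put $r_t=|z_t|$, $p_t=r_t^2$, and

$$X=K\Delta\asymp\min(\sqrt S,1/r_0),\qquad Y=\sqrt K+K\sqrt{\mu_+}+X .$$

Note that $X\gtrsim1$. We must compute $KG_K$ up to $O(Y)$.

By (2), $z'=\zeta z\exp(\tilde P(p,\theta)+R(z,\theta))$, where $\tilde P=\log(1+P_1)$ and

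$$|R|+|\partial_\theta R|+|z||\partial_zR|\lesssim|z|^6 .$$

Thus $p'\le pe^{2\mu-ap}$. A small set $\{|z|,|y|\le r_*\}$ is therefore forward invariant for $\theta$ close to $\theta_e$. We work in this set.

**Step 1: Amplitude.** Define $A(z,\theta)$ by $p'=e^{2\mu}p/(1+pA)$. Then $A=2a+O(p)\asymp1$, and induction gives

$$D_t:=\frac{e^{2\mu t}p_0}{p_t}=\prod_{s<t}(1+p_sA_s)=1+p_0\sum_{s<t}e^{2\mu s}A_s. \tag{10}$$

In particular $1/p_t\gtrsim\sum_{j=1}^te^{-2\mu j}$ and $p_t\le e^{2\mu t}p_0$. Therefore

$$p_t\lesssim\frac1{1+t}+\mu_+,\qquad \frac{r_t}{r_0}\lesssim X\quad(t\le K). \tag{11}$$

**Step 2: Sensitivities.** Write $z_t=e^{u_t+i\varphi_t}$, $v_t=|\dot u_t|$ and $w_t=|\dot\varphi_t|$. Initially $v_0+w_0\lesssim1/r_0$. Differentiating the recursion gives

$$v_{t+1}\le(1-ap_t)v_t+C+Cr_t^6w_t,\qquad w_{t+1}\le(1+Cr_t^6)w_t+C+Cp_tv_t. \tag{12}$$

For a flip, $w_t=0$. Otherwise, (11) and $\mu\le K^{-2/5}$ give $\sum_{t\le K}r_t^5\lesssim1$. The combination $V_t=w_t+(C/a)v_t$ then obeys $V_{t+1}\le(1+C'r_t^6)V_t+C'$. In both cases,

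$$v_t+w_t\lesssim 1/r_0+t,\qquad |\dot z_t|\lesssim X+tr_t\lesssim Y\qquad(t\le K). \tag{13}$$

For $1\le l\le K$, it follows that

$$\sum_{t<l}r_t^6w_t\lesssim X+l\sqrt{\mu_+}. \tag{14}$$

This is trivial for a flip. Otherwise the sum is at most a constant times $X\sum r_t^5+\sum tr_t^6\lesssim X+l^2\mu_+^3$, and $l\mu_+^{5/2}\le1$. The restriction on $\mu$ is not used again.

Next we claim that

$$\sum_{t<l}p_tv_t\lesssim X+l. \tag{15}$$

If $p_0S\ge1$, then $v_0\lesssim X$, and we sum the first inequality of (12) using (14). If $p_0S<1$, then (13) and $\sum_{t<K}p_t\le p_0S$ bound the sum by a constant times $r_0S+l\le\sqrt S+l$.

Splitting at $t=\lceil\sqrt K\rceil$ and using (11), (14) and (15), we obtain

$$\sum_{t<K}\big(p_t+p_t^2v_t+r_t^6w_t\big)\lesssim Y. \tag{16}$$

**Step 3: Telescoping the loss.** We have $\log(1+pA)=-2\operatorname{Re}(\tilde P+R)$ and $H_1=ca$. Hence

$$H(p,\theta)=\tfrac c2\log(1+pA)+p^2\tilde H(p,\theta)+c\operatorname{Re}R$$

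with $\tilde H$ smooth. Summing (3) and using (10),

$$\sum_{t<K}\ell(h_t,\theta)=K\mathcal L+\frac c2\log D_K+U(z_K,\theta)-U(z_0,\theta)+\text{remainder}.$$

The remainder has derivative $O(Y)$ by (8) and (16). So do the $U$ terms, by (13). Shifting the sum to $t=1,\dots,K$ changes its derivative by $O(Y)$ as well. Finally, $\log D_K\lesssim\sum_{t<K}p_t\lesssim Y$. The directional component of $KG_K$ is therefore

$$K\dot{\mathcal L}+\frac c2\,\frac{\dot D_K}{D_K}+O(Y). \tag{17}$$

**Step 4: The main term.** Put $q_s=p_0e^{2\mu s}A_s/D_K$. Then $q_s\lesssim p_s$ and $\sum_sq_s\lesssim\min(1,p_0S)$. By (10),

$$\frac{\dot D_K}{D_K}=\sum_{s<K}q_s\Big(2\dot u_0+\frac{\dot A_s}{A_s}+2s\dot\mu\Big).$$

The first part is $O(\min(1,p_0S)/r_0)=O(X)$. The second is $O(Y)$ by (16), since $|\dot A_s|\lesssim1+p_sv_s+r_s^4w_s$.

For the third, put $q_s^0=Ee^{2\mu s}/(1+ES)$, so that $\sum_ssq_s^0=K\psi$. Since $A_s=2a+O(p_s)$,

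$$\Big|\sum_ssq_s-K\psi\Big|\lesssim\sum_ssq_s^0p_s+\Big(\sum_ssq_s^0\Big)\Big(\sum_sq_s^0p_s\Big).$$

Let $\omega_s=e^{2\mu s}/S\ge q_s^0$. By (11), the right side is at most a constant times

$$1+K\mu_++\Big(\sum_ss\omega_s\Big)\Big(\sum_s\frac{\omega_s}{1+s}\Big).$$

The last product is at most $1+\log K$:

- For $\mu\ge0$, its factors are at most $K$ and $(1+\log K)/K$, by Chebyshev's sum inequality.
- For $\mu<0$, they are at most $S$ and $(1+\log K)/S$, because $\sum_{s\ge j}\omega_s\le e^{2\mu j}$ and $\omega_s\le1/S$.

Thus $\dot D_K/D_K=2K\psi\dot\mu+O(Y)$, and (17) gives (5). ∎

### C.3 Proof of Theorem 2

Invariance forces $y=0$ almost surely, and hence $z\ne0$. By (10),

$$\frac1{p_t}=\frac{e^{-2\mu t}}{p_0}+\sum_{j=1}^te^{-2\mu j}A_{t-j}.$$

The first bound in (11) holds for all times, so $A_s=2a+O(\mu)$ for large $s$. Every limit point of $p_t$ is therefore $\mu/a+O(\mu^2)$. By invariance, $p_t=\mu/a+O(\mu^2)$ almost surely, for every $t$.

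Apply (13) with $K=k$. It gives $r_t^6w_t\lesssim\sqrt\mu$, so

$$\dot u_{t+1}=\big(e^{-2\mu}+O(\mu^2)\big)\dot u_t+\dot\mu+O(\sqrt\mu),\qquad \dot u_0=O(\mu^{-1/2}).$$

This first gives $\dot u_t=O(1/\mu)$. Solving the recursion then gives

$$\dot p_k=2p_k\dot u_k=(1-e^{-2\mu k})\,\dot\mu/a+O(\sqrt\mu).$$

Now differentiate (3) at step $k$. The term $H$ contributes $c(1-\rho^{-2k})\dot\mu+O(\sqrt\mu)$. The Taylor remainder contributes $O(\sqrt\mu)$, and the $y$ term contributes $O(\gamma^k)$.

Because $h_1$ and $h_0$ have the same law, the mean derivative of $U(z_{k+1},\theta)-U(z_k,\theta)$ equals

$$\mathbb E\big[\partial_zU(z_{k+1},\theta)\;D_h(z\circ\Phi^k)(h_1)\;\partial_\theta\Phi(h_0)\big].$$

For a perturbation of the state, (12) holds without its additive constants. The middle factor is therefore $O(r_{k+1}/r_1)=O(1)$. The first factor is $O(\|\partial_h\ell(h^*,\theta)\|+\sqrt\mu)$ by Lemma 1. ∎

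### C.4 Proof of Theorem 3

Write $\hat g_n$ for the stochastic gradient at step $n$, and $b_n$ for its mean given the past.

**Lemma 2.** *Stop training when $\|\theta_n-\bar\theta(n\eta)\|>K^{-9/20}$, or at any earlier stopping time. Suppose that, before stopping, $\|\hat g_n\|\le\sigma$ with $\sigma\ge1$. Suppose also that, for almost every $\tau\in[n\eta,(n+1)\eta]$ and $x=\theta_n-\bar\theta(\tau)$,*

$$\langle x,\,b_n+\bar\theta'(\tau)\rangle\ge W(\tau)-C\|x\|^2-C/K,\qquad W\ge0. \tag{18}$$

*Then, with probability $1-O(\eta K^2\sigma^2)$,*

$$\|\theta_n-\bar\theta(n\eta)\|^2+\int_0^{n\eta}W\lesssim1/K$$

*up to and including the stopping index. On this event, for large $K$, the first stopping rule is never triggered.*

*Proof.* We may assume $\eta K^2\sigma^2\le1$. With $x_n=\theta_n-\bar\theta(n\eta)$, expanding the square and using (18) gives

$$\|x_{n+1}\|^2+2\int_{n\eta}^{(n+1)\eta}W\le(1+C\eta)\|x_n\|^2+\frac{C\eta}K+C\eta^2\sigma^2-2\eta\langle x_n,\hat g_n-b_n\rangle .$$

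The last terms sum to a stopped martingale with second moment $O(\eta\sigma^2)$. By Doob's inequality, its absolute value stays below $1/K$ with the stated probability. Grönwall's inequality finishes the proof. ∎

**Preparations.** For each example, cover its compact set of contact points by finitely many small convex parameter neighborhoods from Lemma 1, called charts. For large $K$, and before stopping, there are two cases. Either $\theta_n$ and $\bar\theta(\tau)$ lie well inside a common chart, or they lie in a fixed compact set with $\rho_i<1$. In the second case, (9) gives that example's share of (18).

In the first case, consider one mode, with multiplier $\nu=0$ if it is inactive at $\bar\theta(\tau)$. We have $\mu(\bar\theta)\le0$ and $\nu\mu(\bar\theta)=0$. For bounded $f,\nu\ge0$, Taylor's formula then gives

$$\big\langle x,\,f\nabla\mu(\theta_n)-\nu\nabla\mu(\bar\theta)\big\rangle\ge(f-\nu)\,\mu(\theta_n)-C\|x\|^2. \tag{19}$$

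For Theorem 3, take the charts small enough that Theorem 1 applies and $c\ge\delta/2$. Take the solver's ball small enough to lie in all the corresponding state neighborhoods. For large $K$ we then have $c(\theta_n)-\nu\ge\delta/2$ and $\mu(\theta_n)\le K^{-2/5}$.

**Averaging over the solver.** Suppose $\mu>0$. Let $p_{\rm in}$ be the value of $|z|^2$ at $h^*+\xi$. The density bound gives $\Pr(p_{\rm in}\le s^2)\lesssim s$. By (10), $1/p_0\le1/p_{\rm in}+C/\mu$ for every $T$. Hence

$$\Pr(E\le s^2\mu)\lesssim s\qquad(s>0).$$

We claim that, for either sign of $\mu$,

$$\mathbb E\Delta\lesssim K^{-1/2}+\sqrt{\mu_+},\qquad \mu\,\mathbb E\psi\ge\mu_+-C/K. \tag{20}$$

First let $\mu\le1/K$. Then $S\lesssim K$, which gives the first bound. The second is immediate for $0\le\mu\le1/K$. For $\mu<0$ it follows from $K\psi\le\sum_ss\omega_s\le1/(2|\mu|)$.

Now let $\mu>1/K$. Then $\mu S\asymp e^{2K\mu}$, so

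$$\Pr\big((1+ES)^{-1/2}>s\big)\lesssim e^{-K\mu}/s .$$

Integrating over $s\in(0,1)$ yields

$$\mathbb E(1+ES)^{-1/2}\lesssim K\mu\,e^{-K\mu},\qquad \mathbb E(1+ES)^{-1}\lesssim e^{-K\mu}.$$

The first estimate gives $\mathbb E\Delta\lesssim\sqrt\mu$. Moreover,

$$1-\psi\le\frac1{1+ES}+\frac1K\sum_s(K-s)\omega_s\le\frac1{1+ES}+\frac C{K\mu}.$$

So $\mu(1-\mathbb E\psi)\lesssim\mu e^{-K\mu}+1/K\lesssim1/K$. This proves (20).

**Conclusion.** Use Theorem 1, then (19) with $f=c\,\mathbb E\psi$, then (20). The example's share of the left side of (18), before division by $N$, is at least

$$(c-\nu)\mu_++\nu\mu_--C\big(K^{-1/2}+\sqrt{\mu_+}\big)\|x\|-C\|x\|^2-C/K .$$

By Young's inequality, this is at least $\frac\delta4\mu_++\nu\mu_--C'\|x\|^2-C'/K$. For fixed $K$, the gradients are bounded by some $\sigma_K$. Lemma 2 now gives (7), since $|\mu|\asymp|\rho-1|$ in the charts. ∎

### C.5 Proof of Theorem 4

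In this subsection, $\asymp$ and the constants $C_0,c_0,b$ depend only on the quantities in Remark 2. The $O(\cdot)$ terms may also depend on the model, on $\varepsilon$, and on the number $D$ below.

Use the charts of C.4, small enough that the bounds of Remark 2 hold up to a factor of two. Let $\alpha$ bound the cubic coefficients.

**Step 1: The force.** Fix $D\ge1$. Suppose that all $\mu_j\le D/K$, that $\alpha\varepsilon^2e^{4D}$ is sufficiently small, and that $K$ is large. We show that

$$\mathbb EG_K=\nabla\mathcal L+\sum_jf_j\nabla\mu_j+O(K^{-1/2}),\qquad f_j\asymp\frac{\varepsilon^2}{K^2}\sum_{t=1}^Kte^{2\mu_jt}. \tag{21}$$

By (2), one step multiplies $|z|^2$ by at most $\exp(2D/K+C_0\alpha|z|^2+O(|z|^3))$. Induction gives $|z_t|^2\le C_0\varepsilon^2e^{2D}/K$ for $t\le K+1$.

It follows that $|\dot z_{t+1}|\le(1+O(1/K))|\dot z_t|+O(K^{-1/2})$. Hence $|\dot z_t|=O(\sqrt K)$, and so $\|g_k\|=O(\sqrt K)$.

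Here $P_j$ is linear in $p$, and

$$p_j'=e^{2\mu_j}p_j\,(1+2\operatorname{Re}P_j)+O(|z|^5).$$

Thus $p_j(t)=\tilde p_j(t)+O(K^{-3/2})$, where

$$\tilde p_j(t):=p_j(0)e^{2\mu_jt}\prod_{s<t}\big(1+2\operatorname{Re}P_j(p(s),\theta)\big)\asymp p_j(0)e^{2\mu_jt}.$$

Let $\Lambda=\operatorname{diag}(e^{2\mu_j})$, and let $\mathbf e_j$ be the coordinate vectors. Differentiating the recursion for $p$ gives

$$\dot p(t+1)=(\Lambda+Q_t)\dot p(t)+\sum_j2\dot\mu_je^{2\mu_j}\tilde p_j(t)\,\mathbf e_j+O(K^{-3/2}).$$

The matrix $Q_t$ does not depend on the direction of differentiation, and $\|Q_t\|\le C_0\alpha\varepsilon^2e^{2D}/K$. Since $\dot p(0)=O(K^{-1/2})$, superposition gives

$$\dot p(t)=\sum_j\dot\mu_j\,q^j(t)+O(K^{-1/2}).$$

Here $q^j$ solves the linear recursion from zero with forcing $2e^{2\mu_j}\tilde p_j(t)\mathbf e_j$.

Let $\bar q^j$ be the corresponding solution with $Q_t=0$. It is a nonnegative multiple of $\mathbf e_j$, of size $\asymp te^{2\mu_jt}p_j(0)$. In the norm $\|q\|_*=\sum_{t\le K}\|q(t)\|_1$, variation of constants gives

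$$\|q^j-\bar q^j\|_*\le C_0\alpha\varepsilon^2e^{4D}\,\|q^j\|_* .$$

The prefactor is small and all $H_l$ are positive. Therefore

$$\sum_{t\le K}\sum_lH_l\,q^j_l(t)\asymp p_j(0)\sum_{t\le K}te^{2\mu_jt}.$$

The solver assumption gives $\mathbb Ep_j(0)\asymp\varepsilon^2/K$. Finally, average the derivative of (3) over $t=1,\dots,K$. The $U$ terms telescope, and everything except $\dot{\mathcal L}+\sum_lH_l\dot p_l$ contributes $O(K^{-1/2})$. This proves (21).

In particular,

$$f_j\ge c_0\varepsilon^2e^{K\mu_j}\quad(\mu_j\ge0),\qquad 0\le f_j\le C_0\varepsilon^2\min\{1,(K\mu_j)^{-2}\}\quad(\mu_j<0). \tag{22}$$

**Step 2: Confinement.** Let $\theta$ be within $K^{-9/20}$ of the curve. Let $\theta^\flat$ be a nearest point of $\mathcal S$, and put $d=\theta-\theta^\flat$. If $\|d\|\le2D_0/K$, then all modes satisfy $\mu_{ij}(\theta)\le D/K$ with $D=C_0D_0$.

Suppose also that $\|d\|\ge D_0/K$. By compactness, $\theta^\flat$ is within $o(1)$ of a contact point as $K\to\infty$. The convex hull of its active normals is therefore at distance at least some $b>0$ from zero.

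The Lagrange condition for the nearest point gives

$$d=\sum\alpha_{ij}\nabla\mu_{ij}(\theta^\flat),\qquad \alpha_{ij}\ge0,\qquad \sum\alpha_{ij}\le\|d\|/b,$$

with the sum over active modes. Taking the inner product with $d$ shows that one active mode has $\langle\nabla\mu_{ij},d\rangle\ge b\|d\|$. For that mode, $\mu_{ij}(\theta)\ge bD_0/(2K)$.

Any other mode with $\mu_{ij}(\theta)\ge0$ has $\langle\nabla\mu_{ij}(\theta),d\rangle\ge-O(\|d\|^2)$, because $\mu_{ij}(\theta^\flat)\le0$. The remaining modes have $f\le C_0\varepsilon^2$. Also $\|\nabla\mathcal R(\theta)\|\le\varepsilon^2+o(1)$. By (9), (21) and (22), the mean gradient at $\theta_n=\theta$ satisfies

$$\langle d,b_n\rangle\ge\|d\|\Big(\varepsilon^2\big(c_0e^{bD_0/2}-C_0\big)-o(1)\Big).$$

Fix $D_0\ge1$ so that $c_0e^{bD_0/2}>C_0$. Then choose $\varepsilon_0$ so that Step 1 applies with the resulting $D$. When $\alpha=0$, no restriction on $\varepsilon$ is needed. For large $K$ we get $\langle d,b_n\rangle\ge0$.

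Add a second stopping rule, at $\|d_n\|>2D_0/K$. Before stopping, $\sigma^2=O(K)$, and

$$\|d_{n+1}\|^2\le\|d_n\|^2-2\eta\langle d_n,b_n\rangle-2\eta\langle d_n,\hat g_n-b_n\rangle+\eta^2\sigma^2 .$$

We may assume that $\eta K^3$ is small. The martingale formed by the third term has second moment $O(\eta/K)$. With probability $1-O(\eta K^3)$, its absolute value stays below $1/(2K^2)$.

Sum the inequality over any excursion of $\|d_n\|$ above $D_0/K$. This gives

$$\|d_n\|^2\le(D_0/K+\eta\sigma)^2+K^{-2}+\tau_1\eta\sigma^2<4D_0^2/K^2 .$$

So the second stopping rule is not triggered.

**Step 3: Tracking.** The multipliers are bounded, since the flow is Lipschitz and the convex hull of the normals stays away from zero. By (22), $f_j\mu_j\ge-O(1/K)$. Since $\mu_j\le D/K$, we also have $-\nu_j\mu_j\ge\nu_j|\mu_j|-O(1/K)$.

Hence (19) and (21) give (18) with $W=\frac1N\sum\nu_{ij}|\mu_{ij}|$. By Lemma 2 and Step 2, training is never stopped, with probability $1-O(\eta K^3)$. In each chart $\log\rho_i=\max_j\mu_{ij}\le D/K$, so (7) and the uniform bound on $\rho_i$ follow. ∎

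### C.6 Proof of Proposition 1

In case 1, Theorem 1 and (20) hold in a parameter neighborhood independent of $K$. Since $\psi\le1$,

$$-\langle\nabla\mu,b_n\rangle\ge-\langle\nabla\mu,\nabla\mathcal R\rangle-\frac cN\|\nabla\mu\|^2-O\big(K^{-1/2}+\sqrt{\mu_+}\big).$$

Because $\nu_e>c$, the right side exceeds a fixed positive constant in a smaller neighborhood, for all large $K$.

In case 2, $I-\partial_h\mathcal F$ is invertible near $(h^*(\theta_e),\theta_e)$ for every example. The implicit formula at $h_0$ is therefore $\nabla\mathcal L+O(\|h_0-h^*\|)$. By (10), or by local contraction for the stable examples, $\|h_0-h^*\|\lesssim\|\xi\|+\sqrt{\mu_+}$. Because $\nu_e>0$, the drift of $\mu$ again exceeds a positive constant when the ball and the neighborhood are small.

In both cases $b_n$ is bounded uniformly in $K$. For fixed $K$, the accumulated martingale and second-order terms in $\theta_n$ and $\mu(\theta_n)$ vanish in probability as $\eta\to0$. Training therefore stays in the neighborhood for a time independent of $K$. During that time, $\mu$ increases by at least a fixed amount $\mu_0$. ∎
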